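\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{property}{Property}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Asymptotically Optimal Protection Against Erasure Faults in Successive Cancellation Decoding of Polar Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers the standard successive cancellation decoder for polar codes of length $N$, when every message written to an unprotected memory element is erased independently with a fixed probability $\delta>0$. Channel values and partial sums are fault-free, and the channel $W$ is any binary memoryless symmetric channel of capacity $I(W)>0$. For $\delta<1/2$ and any budget of $M$ protected elements, placed arbitrarily, the largest number of bits that can be sent with vanishing frame error rate is shown to be $(\Phi(\tau)+o(1))I(W)\Lambda$. Here $\Lambda$ is an explicit quantity of order $N^{\gamma}(M+1)^{1-\gamma}$ with $\gamma=1+\log_2(1-\delta)$, and $\Phi(\tau)$ is a Gaussian factor that rises from $0$ to $1$ at $M=(\log N)^{2+o(1)}$. For the same range of $\delta$, the optimal exponent is found when $M$ is proportional to $\log N$, and the unprotected decoder is shown to retain $\Theta(N^\gamma)$ useful synthetic channels, whose limit law does not depend on $W$. Finally, for $\delta\geq1/2$ and $M/\log N\to\infty$, the largest number of bits is shown to be $(1+o(1))I(W)M$.
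\end{abstract}

\begin{IEEEkeywords}
Polar codes, successive cancellation decoding, faulty decoding, unequal error protection.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{M}{emories} built from very small transistors, or operated at a low supply voltage, occasionally lose the data written to them. Hardening a memory cell prevents this, but takes area and energy. The designer of a channel decoder therefore needs to know how many cells to harden, which ones to choose, and how much information the resulting decoder can deliver.

Decoding on unreliable hardware has mostly been analyzed for LDPC codes, beginning with Varshney~\cite{Varshney}. Subsequent work covers, among others, the Gallager B decoder~\cite{Yazdi} and the erasure decoder~\cite{MoriWadayama}. For general noisy circuits, Evans and Schulman~\cite{EvansSchulman} and Polyanskiy and Wu~\cite{PolyanskiyWu} bound the decay of mutual information from one layer to the next.

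For polar codes~\cite{Arikan}, Hassani and Urbanke~\cite{HassaniUrbanke} examined successive cancellation (SC) decoding with quantized messages. Random faults were introduced by Balatsoukas-Stimming and Burg~\cite{BBconf,BB}, whose work is the closest to this paper. They consider the binary erasure channel (BEC) with erasure probability $p$ and a decoder that erases each internal message with probability $\delta$. They prove that the erasure probability of a random synthetic channel tends to $1$ almost surely~\cite[Prop.~3]{BB}. They also prove that, if all but a fixed number $n_{\rm u}$ of decoder levels are protected, then a fraction $(1-p)(1-\delta)^{n_{\rm u}}$ of the synthetic channels become noiseless~\cite[Prop.~5]{BB}. To our knowledge, these are the strongest asymptotic results for this model. They do not cover other channels, other placements of the protected cells, or budgets that are sublinear in the blocklength.

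\subsubsection*{Contribution}
We keep the decoder and the fault model of~\cite{BB}, and allow any binary memoryless symmetric (BMS) channel $W$ with $I(W)>0$. Let the blocklength be $N=2^n$, and let any $M$ of the $N-1$ internal memory elements be protected. Write $M+1=2^m+j$ with $0\leq j<2^m$, and set
\begin{equation}\label{eq:Lambda}
\Lambda\triangleq N(1-\delta)^{n-m}\Big(1+\frac{j}{2^m}\cdot\frac{\delta}{1-\delta}\Big),\qquad
\tau\triangleq\frac{\log(M+1)-2\log n}{\sqrt{2\log n}}.
\end{equation}
Our main result, Proposition~\ref{prop:main}, states that for fixed $\delta\in(0,1/2)$ the largest number of bits that can be decoded with vanishing frame error rate (FER), over all placements and information sets, is
\begin{equation*}
(\Phi(\tau)+o(1))\,I(W)\,\Lambda,
\end{equation*}
where $\Phi$ is the standard normal distribution function. The rate of~\cite{BB} is the case in which $W$ is a BEC, $j=0$ and $n-m=n_{\rm u}$ is fixed. Thus, that rate is optimal among all placements and extends to every BMS channel. Its formula also remains valid, up to a factor $1+o(1)$, when the number of protected elements is lowered from $\Theta(N)$ to $(\log N)^{2+o(1)}$, and the exponent $2$ cannot be reduced. The rate itself stays bounded away from zero only if $M=\Theta(N)$.

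For $\delta<1/2$ we further sharpen the negative result of~\cite{BB} to a limit law for the synthetic channels that survive without protection (Proposition~\ref{prop:limit}), and we find the optimal exponent for logarithmic budgets (Proposition~\ref{prop:log}). For $\delta\geq1/2$ and $M/\log N\to\infty$, we identify an asymptotically optimal placement, which strictly outperforms level-wise protection when $\delta>1/2$ and $n_{\rm u}\geq1$ (Proposition~\ref{prop:large}).

\subsubsection*{Outline}
Section~\ref{sec:polar} collects the facts on polar codes that we need. Section~\ref{sec:faulty} describes the fault model and analyzes the unprotected decoder. Section~\ref{sec:fer} develops the converse for arbitrary placements, and Section~\ref{sec:uep} determines the optimal protection. Section~\ref{sec:conclusion} discusses the scope of the results. Statements labeled as properties are proved in the Appendix.

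\subsubsection*{Notation}
Logarithms written $\log$ have base $2$, and $h$ is the binary entropy function on $[0,1/2]$. Bold letters are strings over $\{+,-\}$. A string $\bt$ has length $|\bt|$ and contains $w(\bt)$ plus signs. The variable $B_k$ is binomial with parameters $k$ and $1/2$. The channel $W$, with $I(W)>0$, and the probability $\delta\in(0,1)$ are fixed, and asymptotic notation may depend on both. We abbreviate
\begin{equation*}
q\triangleq1-\delta,\qquad \lambda\triangleq2q,\qquad \gamma\triangleq\log\lambda,\qquad \eta^*\triangleq\delta/q .
\end{equation*}

\section{Polar Codes}\label{sec:polar}
\subsection{Polarizing Channel Transformation}
Let $I(V)$ and $Z(V)$ be the capacity and the Bhattacharyya parameter of a BMS channel $V$. Take independent uniform bits $U_1,U_2$, and send $U_1\oplus U_2$ and $U_2$ over independent BMS channels $V_1$ and $V_2$. Let $V^-=(V_1,V_2)^-$ be the channel from $U_1$ to the two outputs, and let $V^+=(V_1,V_2)^+$ be the channel from $U_2$ to the two outputs and $U_1$. The following relations are standard~\cite{Arikan,Korada}:
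\begin{gather}
I(V^-)+I(V^+)=I(V_1)+I(V_2),\label{eq:chain}\\
Z(V^+)=Z(V_1)Z(V_2),\qquad 1-Z(V^-)\geq(1-Z(V_1))(1-Z(V_2)),\label{eq:Z}\\
1-I(V)\leq Z(V)\leq\sqrt{1-I(V)^2}.\label{eq:IZ}
\end{gather}

\begin{property}\label{pr:minus}
We have $I(V^-)\leq I(V_1)\big(1-(1-I(V_2))^2\big)$, and likewise with $V_1$ and $V_2$ exchanged. In particular, $I(V^-)\leq\min\{I(V_1),\,I(V_2),\,2I(V_1)I(V_2)\}$.
\end{property}

\subsection{Polarization Without Faults}
A \emph{fault-free step} replaces $V$ by $(V,V)^-$ or $(V,V)^+$. Ar{\i}kan and Telatar~\cite{ArikanTelatar} proved that, for fixed $V$ and $\beta\in(0,1/2)$, the fraction of channels with $Z\leq2^{-2^{\beta k}}$ after $k$ steps tends to $I(V)$. Hassani, Mori, Tanaka and Urbanke~\cite{HMTU} obtained a Gaussian refinement by following a short channel-dependent phase with a selection by weight. We use their two-phase method, in a form that is uniform in $V$.

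\begin{property}\label{pr:rough}
Let $k\geq1$ and $\zeta=k^{-1/8}$. For every BMS channel $V$, at least a fraction $I(V)-\zeta$ of the $2^k$ channels obtained by $k$ fault-free steps satisfy $Z\leq\sqrt{2\zeta}$.
\end{property}

\begin{property}\label{pr:fine}
Let $\ell>0$ and $Z(V)\leq2^{-\ell}$. For all but a fraction $4/\ell$ of the strings $\br$ of any given length, the fault-free steps $\br$ turn $V$ into a channel with $-\log Z\geq\ell\,2^{w(\br)-1}$.
\end{property}

\subsection{Successive Cancellation Decoding}
The decoder is a full binary tree. Its $N$ leaves, at level $0$, hold the channel log-likelihood ratios (LLRs). Its $N-1$ internal nodes are the \emph{memory elements} (MEs). A node $v$ has level $s(v)$ and depth $d(v)=n-s(v)$, and the children of an ME $v$ are $v'$ and $v''$.

During a frame, $v$ holds one \emph{message} $(v,\bt)$ for each string $\bt$ of length $s(v)$. Each message is computed once. If $(v',\bt)$ and $(v'',\bt)$ have values $a$ and $b$, then $(v,\bt-)$ and $(v,\bt+)$ have values
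\begin{equation*}
2\tanh^{-1}\big(\tanh(a/2)\tanh(b/2)\big)\qquad\text{and}\qquad(-1)^ua+b,
\end{equation*}
where $u$ is a partial sum of earlier bits. On the BEC these are the ternary rules of~\cite{BB}.

A code is given by an information set $\cA\subseteq\{+,-\}^n$. The other bits are uniform and known to the receiver. A frame error occurs if the root message of some $\bs\in\cA$ is zero or has the wrong sign, and $P_e$ denotes the probability of this event. As usual, we evaluate all messages with correct partial sums, which does not change the event.

\section{Faulty SC Decoding of Polar Codes}\label{sec:faulty}
\subsection{Fault Model}
A set $\cP$ of MEs is \emph{protected}. Whenever a message is written to an ME outside $\cP$, a fault replaces it by $0$ with probability $\delta$, independently of everything else. As in~\cite{BB}, the leaves and the partial sums are fault-free. Let $M_v$ be the number of protected MEs in the subtree of $v$, including $v$.

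\begin{definition}
Let $0\leq M=M(n)\leq N-1$. A \emph{scheme with budget $M$} specifies, for each $n$, a set $\cP$ with $|\cP|\leq M$ and an information set $\cA$. It is \emph{reliable} if $P_e\to0$.
\end{definition}

Let $\omega$ be the family of all fault indicators. Given $\omega$, the message $(v,\bt)$ is the exact LLR of a BMS channel $W_{v,\omega}^{\bt}$. At a leaf this channel is $W$. At an ME, $W_{v,\omega}^{\bt\pm}$ is the zero-capacity channel if a fault occurs, and $(W_{v',\omega}^{\bt},W_{v'',\omega}^{\bt})^\pm$ otherwise. We define the random variable
\begin{equation*}
X_v^{\bt}\triangleq I(W_{v,\omega}^{\bt}).
\end{equation*}
The \emph{synthetic channel} $W_v^{\bt}$ is obtained by drawing $\omega$ and appending it to the output. Its capacity and Bhattacharyya parameter are the expectations of those of $W_{v,\omega}^{\bt}$. Faults in disjoint subtrees are independent. Hence $W_v^{\bt\pm}$ is $(W_{v'}^{\bt},W_{v''}^{\bt})^\pm$, followed by an erasure of probability $\delta$ if $v\notin\cP$. This erasure multiplies both $I$ and $1-Z$ by $q$. We omit $v$ at the root. We also omit it when $\cP=\emptyset$, since all nodes of a level are then statistically identical.

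\subsection{Capacity of Synthetic Channels Under Faulty SC Decoding}
Let $q_v=1$ for $v\in\cP$ and $q_v=q$ otherwise. Define $L_v=1$ at the leaves and
\begin{equation}\label{eq:L}
L_v=q_v(L_{v'}+L_{v''})
\end{equation}
at the MEs, and write $L$ for the value at the root. The first identity below extends~\cite[Prop.~2]{BB}.

\begin{property}\label{pr:sum}
For every node $v$, $\sum_{\bt}I(W_v^{\bt})=I(W)L_v$ and $\sum_{\bt}\Prob[X_v^{\bt}>0]\leq L_v$.
\end{property}

\begin{property}\label{pr:L}
Let $|\cP|\leq M$.
\begin{enumerate}
\item[(i)] If $\delta<1/2$, then $L\leq\Lambda$, with equality when $\cP$ consists of all MEs of depth less than $m$ and any $j$ MEs of depth $m$. Moreover, $\Lambda\geq\lambda^n$,
\begin{equation*}
\tfrac12(M+1)\lambda^{n-m}\leq\Lambda\leq(M+1)\lambda^{n-m},
\end{equation*}
and $L_v\leq(M_v+1)\lambda^{s(v)}$ for every $v$.
\item[(ii)] If $\delta\geq1/2$, then $L\leq M+1$.
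\end{enumerate}
\end{property}

The union bound gives $P_e\leq\sum_{\bs\in\cA}Z(W^{\bs})$. In the other direction, if $P_e\leq1/2$, Fano's inequality gives $I(W^{\bs})\geq1-h(P_e)$ for all $\bs\in\cA$. By Property~\ref{pr:sum}, every reliable scheme therefore satisfies
\begin{equation}\label{eq:fano}
|\cA|\leq(1+o(1))I(W)L.
\end{equation}
The next property implies that, without protection, little of the total capacity is carried by very weak channels.

\begin{property}\label{pr:sqrt}
Let $\cP=\emptyset$, $\delta<1/2$ and $C=1/(\sqrt\lambda-1)$. Then
\begin{equation*}
\lambda^{-s}\sum_{|\bt|=s}\sqrt{I(W^{\bt})}\leq\sqrt{\lambda^{-s}I(W)}+CI(W),\qquad
\lambda^{-s}\sum_{|\bt|=s}\sqrt{\Prob[X^{\bt}>0]}\leq1+C.
\end{equation*}
\end{property}

\subsection{Polarization Given the Faults}
Without protection, every synthetic channel has $Z\geq\delta$. Polarization nevertheless takes place once we condition on $\omega$. The proof tracks a concave function of the capacities, as Alsan and Telatar~\cite{AlsanTelatar} do in the fault-free setting.

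\begin{proposition}\label{prop:quenched}
Let $\cP=\emptyset$ and $\delta<1/2$. As $s\to\infty$,
\begin{gather}
\sum_{|\bt|=s}\Prob\big[X^{\bt}>2^{-\sqrt s}\big]\leq(I(W)+o(1))\lambda^s,\label{eq:alive}\\
\rho_s\triangleq\lambda^{-s}\sum_{|\bt|=s}\big(I(W^{\bt})+Z(W^{\bt})-1\big)\to0.\label{eq:rho}
\end{gather}
\end{proposition}
\begin{IEEEproof}
For a function $\psi$ with $\psi(0)=0$, put $A_k(\psi)=\lambda^{-k}\sum_{|\bt|=k}\E[\psi(X^{\bt})]$. Let $x_1\leq x_2$ be the ordered values of the two independent copies of $X^{\bt}$ that enter an ME. By \eqref{eq:chain} and Property~\ref{pr:minus}, the output capacities before faults are $x_1-\Delta$ and $x_2+\Delta$, where $\Delta\geq x_1(1-x_2)^2$. Each output escapes a fault with probability $q=\lambda/2$, so
\begin{equation}\label{eq:drop}
A_k(\psi)-A_{k+1}(\psi)=\frac{\lambda^{-k}}2\sum_{|\bt|=k}\E\big[\psi(x_1)+\psi(x_2)-\psi(x_1-\Delta)-\psi(x_2+\Delta)\big].
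\end{equation}
For concave $\psi$, the expression in brackets is nonnegative.

Fix $\epsilon\in(0,1)$, and let $\theta=2^{-\sqrt s}$, $a=\theta^2$ and $\psi(x)=\ln(1+x/a)$. If $a\leq x_1\leq x_2\leq1-\epsilon$, then $\Delta\geq\epsilon^2x_1$ and $x_2-x_1+\Delta\geq\epsilon^2x_2$. In that case the expression in brackets equals
\begin{equation*}
-\ln\Big(1-\frac{\Delta(x_2-x_1+\Delta)}{(a+x_1)(a+x_2)}\Big)\geq\frac{\epsilon^4}4 .
\end{equation*}
With $p_{\bt}=\Prob[a\leq X^{\bt}\leq1-\epsilon]$, summing \eqref{eq:drop} gives
\begin{equation*}
\sum_{k<s}\lambda^{-k}\sum_{|\bt|=k}p_{\bt}^2\leq8\epsilon^{-4}A_0(\psi)=O(\sqrt s).
\end{equation*}
Hence some $k=k(s)<s$ satisfies $\lambda^{-k}\sum_{|\bt|=k}p_{\bt}^2=O(s^{-1/2})$. For this $k$, H\"older's inequality and Property~\ref{pr:sqrt} yield
\begin{equation*}
\lambda^{-k}\sum_{|\bt|=k}p_{\bt}\leq\Big(\lambda^{-k}\sum_{|\bt|=k}p_{\bt}^2\Big)^{1/3}\Big(\lambda^{-k}\sum_{|\bt|=k}\sqrt{p_{\bt}}\Big)^{2/3}=o(1).
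\end{equation*}
The concave function $\chi(x)=\min\{x/\theta,1\}$ satisfies
\begin{equation*}
\chi(x)\leq\theta\,\one\{x>0\}+\one\{a\leq x\leq1-\epsilon\}+\frac{x}{1-\epsilon}.
\end{equation*}
By Property~\ref{pr:sum}, $A_s(\chi)\leq A_k(\chi)\leq\theta+o(1)+I(W)/(1-\epsilon)$. Since $\epsilon$ is arbitrary, $A_s(\chi)\leq I(W)+o(1)$, which implies \eqref{eq:alive}.

Next, let $\kappa(x)=\min\{x,1-x\}$. As $\theta\leq1/2$, we have $\kappa(x)\leq\chi(x)-x$, and so $A_s(\kappa)\to0$. By \eqref{eq:IZ}, every BMS channel satisfies $0\leq I+Z-1\leq\min\{I,Z\}\leq\sqrt{2\kappa(I)}$. We apply this conditionally on $\omega$. The Cauchy--Schwarz inequality and the second part of Property~\ref{pr:sum} then give $0\leq\rho_s\leq\sqrt{2A_s(\kappa)}\to0$.
\end{IEEEproof}

\subsection{Limit Law of the Surviving Channels}
It was observed numerically in~\cite{BBconf} that the sorted erasure probabilities form a staircase which appears to converge. We now show that a nontrivial limit exists when channels are counted in units of $N^\gamma=\lambda^n$. Let $g_n(\eta)$ be the number of strings $\bs\in\{+,-\}^n$ with $Z(W^{\bs})\leq\eta$ when $\cP=\emptyset$.

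\begin{proposition}\label{prop:limit}
Let $\cP=\emptyset$ and $\delta<1/2$. There is a measure $\nu$ on $(0,1]$, depending only on $\delta$ and satisfying $\int y\,\nu(dy)=1$, such that
\begin{equation}\label{eq:limit}
N^{-\gamma}\sum_{|\bs|=n}f\big(1-Z(W^{\bs})\big)\to I(W)\int f\,d\nu
\end{equation}
for every Lipschitz function $f$ on $[0,1]$ with $f(0)=0$. For every $\eta\in(\eta^*,1)$ we have $g_n(\eta)=\Theta(N^\gamma)$, and for all but countably many such $\eta$ we have $N^{-\gamma}g_n(\eta)\to I(W)\,\nu([1-\eta,1])$.
\end{proposition}
\begin{IEEEproof}
We first treat the BEC, using a Doob transform and the standard coupling method for equicontinuous Markov chains. Let $F_-(x)=qx^2$ and $F_+(x)=q(2x-x^2)$, and let $F_{\bt}$ apply these maps in the order given by $\bt$. For a BEC of capacity $x$, the synthetic capacities are $F_{\bt}(x)$. The maps $F_{\bt}$ are increasing, and $\sum_{|\bt|=s}F_{\bt}(x)=\lambda^sx$.

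Assume that $f$ is $1$-Lipschitz. By the two facts just stated, so is $x\mapsto\lambda^{-s}\sum_{|\bt|=s}f(F_{\bt}(x))$. The functions $u_s(x)=(\lambda^sx)^{-1}\sum_{|\bt|=s}f(F_{\bt}(x))$ on $(0,1]$ therefore satisfy
\begin{equation}\label{eq:equi}
|u_s(x)|\leq1,\qquad|u_s(x)-u_s(x')|\leq2|x-x'|/x.
\end{equation}
Let $(\xi_s)$ be the Markov chain that moves from $x$ to $F_\pm(x)$ with probability $F_\pm(x)/(\lambda x)$. A plus move has probability $1-x/2\geq1/2$, and $u_s(x)=\E_x[f(\xi_s)/\xi_s]$. Property~\ref{pr:sqrt} for the BEC reads $\E_x[\xi_s^{-1/2}]\leq(\lambda^sx)^{-1/2}+C$. Thus
\begin{equation}\label{eq:tight}
\Prob_x[\xi_s<a]\leq(1+C)\sqrt a\qquad\text{whenever }\lambda^sx\geq1.
\end{equation}
The iterates of $F_+$ converge to $1-\eta^*$ uniformly on $[a,1]$ for each $a>0$. Let $U\subset(0,1)$ be a closed interval of length $|U|>0$ centered at $1-\eta^*$. Choose $a$ so that the bound in \eqref{eq:tight} is $1/2$, and choose $r$ so that $r$ plus moves take $[a,1]$ into $U$. Then, for every $x$,
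\begin{equation}\label{eq:hit}
\Prob_x[\xi_s\in U]\geq2^{-r-1}\qquad\text{for all large }s.
\end{equation}
From any pair of states, two independent copies of the chain thus visit $U\times U$ with probability at least $4^{-r-1}$. By L\'evy's zero--one law, they do so almost surely. Applying the Markov property at the first visit and using \eqref{eq:equi}, we get $\limsup_s|u_s(x)-u_s(1)|\leq2|U|/\min U$. Shrinking $U$ shows that $u_s(x)-u_s(1)\to0$. By \eqref{eq:equi}, this convergence is uniform on each $[a,1]$.

Since $u_{s+k}(1)=\E_1[u_s(\xi_k)]$, the bound \eqref{eq:tight} now shows that $u_s(1)$ is a Cauchy sequence. It also shows that the laws of $\xi_s$ started at $1$ have a subsequential weak limit $\pi$, which is a probability measure on $(0,1]$. With $\nu(dy)=\pi(dy)/y$, we obtain $u_s(x)\to\int f\,d\nu$ for all $x$. By \eqref{eq:hit}, $\nu$ gives positive mass to every neighborhood of $1-\eta^*$.

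For general $W$, put $Y^{\bt}=1-Z(W^{\bt})$. By \eqref{eq:Z} and \eqref{eq:IZ},
\begin{equation*}
0<F_{\br}(Y^{\bt})\leq Y^{\bt\br}\leq I(W^{\bt\br}).
\end{equation*}
The sum of $I(W^{\bt\br})-F_{\br}(Y^{\bt})$ over $|\bt|=k$ and $|\br|=n-k$ is $\lambda^n\rho_k$. Hence the left side of \eqref{eq:limit} is within $\rho_k$ of $\lambda^{-k}\sum_{|\bt|=k}Y^{\bt}u_{n-k}(Y^{\bt})$. As $n\to\infty$, this sum tends to $(I(W)-\rho_k)\int f\,d\nu$. Letting $k\to\infty$ and using \eqref{eq:rho} proves \eqref{eq:limit}.

Finally, approximate the indicator of $[1-\eta,1]$ from both sides by Lipschitz functions. All limit points of $N^{-\gamma}g_n(\eta)/I(W)$ then lie between $\nu((1-\eta,1])>0$ and $\nu([1-\eta,1])<\infty$. These two numbers differ for at most countably many $\eta$.
\end{IEEEproof}

\section{Frame Error Rate Under Faulty Decoding}\label{sec:fer}
The bound \eqref{eq:fano} only uses the reliability of each bit separately. To account for the whole frame, we count how many additional faults suffice to destroy a message. We show that a small FER forces this number to be large for most information bits. We then bound how often it can be large.

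Fix an integer $1\leq D\leq n$. A message at depth $D$ is \emph{alive} if $X_v^{\bt}>2^{-D-1}$. At smaller depths, a minus message is alive if it suffers no fault and both inputs are alive. A plus message is alive if it suffers no fault and at least one input is alive. All other messages at depth at most $D$ are \emph{dead}. By \eqref{eq:chain}, Property~\ref{pr:minus} and induction, a dead message at depth $d$ has $X_v^{\bt}\leq2^{-d-1}$.

\begin{definition}
The \emph{cost} $c_v^{\bt}$ of a dead message is $0$. An alive message has cost $\infty$ at depth $D$, and cost $1$ at an unprotected ME of depth less than $D$. At a protected ME of depth less than $D$,
\begin{equation}\label{eq:cost}
c_v^{\bt-}=\min\{c_{v'}^{\bt},c_{v''}^{\bt}\},\qquad c_v^{\bt+}=c_{v'}^{\bt}+c_{v''}^{\bt}.
\end{equation}
\end{definition}
The rule \eqref{eq:cost} gives $0$ exactly for dead messages. By induction, a message of finite cost $c$ can be made dead by adding at most $c$ faults, all at unprotected MEs of depth less than $D$. For an integer $c_0\geq1$, let $Q$ be the expected number of root messages of cost at least $c_0$.

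\subsection{Lower Bound on $P_e$}
The counting step in the next proof is analogous to the sprinkling inequality of percolation theory~\cite[Sec.~2.6]{Grimmett}.

\begin{proposition}\label{prop:fer}
For all $\cP$, $\cA$, $D$ and $c_0$,
\begin{equation*}
(1-16P_e)|\cA|\leq Q+2^D\big(1+D2^D/\delta\big)^{c_0}.
\end{equation*}
\end{proposition}
\begin{IEEEproof}
Condition on the faults $\omega_0$ at depths $D$ and larger. They determine which messages at depth $D$ are alive. Group the remaining fault indicators by the prefix $\bt$ of length $n-D$ of their message strings. The groups are independent, and each has at most $H=D2^D$ members. Given $\omega_0$, the cost of a root message with prefix $\bt$ depends only on group $\bt$.

Let $E_{\bt}$ be the event that some $\bs\in\cA$ with prefix $\bt$ has a dead root message. Put $p_{\bt}=\Prob[E_{\bt}\mid\omega_0]$, and let $\mathcal G$ be the event $\sum_{\bt}p_{\bt}\leq1$. Outside $\mathcal G$, some $E_{\bt}$ occurs with conditional probability at least $1-e^{-1}$. For each such $\omega$, some information bit sees a channel of capacity at most $1/2$. By Fano's inequality, its decision fails with probability at least $h^{-1}(1/2)>0.1$. Therefore $P_e\geq0.1(1-e^{-1})\Prob[\mathcal G^c]$, and so $\Prob[\mathcal G]\geq1-16P_e$.

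Let $E'_{\bt}$ be the event that some $\bs\in\cA$ with prefix $\bt$ has cost less than $c_0$. Every configuration of group $\bt$ in $E'_{\bt}$ arises from one in $E_{\bt}$ by removing at most $c_0$ faults. Each removal multiplies the probability of a configuration by $q/\delta\leq1/\delta$. Hence
\begin{equation*}
\Prob[E'_{\bt}\mid\omega_0]\leq p_{\bt}\sum_{i\leq c_0}\binom Hi\delta^{-i}\leq p_{\bt}(1+H/\delta)^{c_0}.
\end{equation*}
Each prefix belongs to $2^D$ indices. On $\mathcal G$, the conditional expected number of $\bs\in\cA$ with cost less than $c_0$ is thus at most $2^D(1+H/\delta)^{c_0}$. It follows that $|\cA|\,\Prob[\mathcal G]\leq Q+2^D(1+H/\delta)^{c_0}$.
\end{IEEEproof}

\subsection{Distribution of the Costs}
When its two inputs have equal cost, a protected ME leaves one cost unchanged and doubles the other. The next property shows that unequal costs, which an irregular placement can create, do no better with respect to a suitable potential. For $c\in[0,\infty]$, let
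\begin{equation*}
G_d(c)\triangleq\E\big[\min\{2^{B_d}c/c_0,\,1\}\big].
\end{equation*}

\begin{property}\label{pr:G}
For all $d\geq0$ and $a,b\in[0,\infty]$,
\begin{equation*}
G_d(\min\{a,b\})+G_d(a+b)\leq G_{d+1}(a)+G_{d+1}(b).
\end{equation*}
\end{property}

We also need the estimate
\begin{equation}\label{eq:clt}
\Prob[B_d\geq y]=\Phi(\tau)+o(1)\qquad\text{if }d=m+o(\sqrt{\log n}),\ \ y=\log n+o(\sqrt{\log n}).
\end{equation}
Along subsequences on which $\tau$ has a finite limit, this is the central limit theorem, because $m=2\log n+\tau\sqrt{2\log n}+O(1)$. The cases $\tau\to\pm\infty$ follow by monotonicity in $d$.

\begin{proposition}\label{prop:Q}
Let $\delta<1/2$, $|\cP|\leq M\leq n^3$, $D=\lceil\log^2n\rceil$ and $c_0=\lfloor n/D^2\rfloor$. Then $Q\leq(\Phi(\tau)+o(1))I(W)\Lambda$.
\end{proposition}
\begin{IEEEproof}
For $d(v)\leq D$, let $a_v$ be the expected number of alive messages of $v$. Before faults, the messages $(v,\bt-)$ and $(v,\bt+)$ include as many alive ones as their two inputs. Hence $a_v$ obeys the recursion \eqref{eq:L}. Property~\ref{pr:sum} gives $a_v\leq L_v$ at depth $D$, and therefore at all smaller depths.

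Consider a node $v$ of depth $D$. If $M_v=0$, then \eqref{eq:alive} gives $a_v\leq(I(W)+o(1))L_v$ uniformly in $v$, since $D+1\leq\sqrt{n-D}$ for large $n$. If $M_v\geq1$, then $a_v\leq2M_v\lambda^{n-D}$ by Property~\ref{pr:L}. The recursion is linear with coefficients at most $1$, and $M\lambda^{-D}\to0$. Thus
\begin{equation}\label{eq:aroot}
a_{\rm root}\leq(I(W)+o(1))L+2M\lambda^{n-D}\leq(I(W)+o(1))\Lambda.
\end{equation}

Let $\cR$ be the set of protected MEs of depth less than $D$ all of whose ancestors are protected. Let $\partial$ be the set of nodes outside $\cR$ whose parent is in $\cR$. If $\cR$ is empty, let $\partial$ consist of the root. The subtrees of the nodes in $\partial$ are disjoint and avoid $\cR$, and $|\partial|=|\cR|+1$. Consequently,
\begin{equation}\label{eq:boundary}
\sum_{v\in\partial}a_v=a_{\rm root},\qquad\sum_{v\in\partial}(M_v+1)\leq M+1.
\end{equation}
Define $\Psi_v=\sum_{\bt}\E[G_{d(v)}(c_v^{\bt})]$. By Property~\ref{pr:G}, $\Psi_v\leq\Psi_{v'}+\Psi_{v''}$ for $v\in\cR$. Hence $Q\leq\Psi_{\rm root}\leq\sum_{v\in\partial}\Psi_v$.

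Let $k=\lceil\log^{1/3}n\rceil$, so that $m+k<D$ for large $n$. A node $v\in\partial$ with $d(v)\leq m+k$ is unprotected, and so $\Psi_v=G_{d(v)}(1)a_v\leq G_{m+k}(1)a_v$. Every other $v\in\partial$ has $\Psi_v\leq a_v\leq(M_v+1)\lambda^{n-m-k}$. By \eqref{eq:boundary} and Property~\ref{pr:L},
\begin{equation*}
Q\leq G_{m+k}(1)\,a_{\rm root}+2\lambda^{-k}\Lambda.
\end{equation*}
Finally, $\log c_0=\log n-O(\log\log n)$, so \eqref{eq:clt} gives
\begin{equation*}
G_{m+k}(1)\leq\Prob[B_{m+k}\geq\log c_0-k]+2^{-k}=\Phi(\tau)+o(1).
\end{equation*}
Together with \eqref{eq:aroot}, this proves the claim.
\end{IEEEproof}

\section{Unequal Error Protection}\label{sec:uep}
Two of our constructions first create reliable messages inside separate subtrees. The following property carries these messages to the root.

\begin{property}\label{pr:carry}
Let $v_1,\dots,v_r$ be distinct nodes of one level, all of whose ancestors are protected. If $K$ of the channels $W_{v_i}^{\bt}$ have $Z\leq z$, then at least $K$ root channels have $Z\leq rz$.
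\end{property}

\subsection{Optimal Number of Information Bits}
We can now prove the main result. The quantities $\Lambda$ and $\tau$ are those of \eqref{eq:Lambda}.

\begin{proposition}\label{prop:main}
Let $W$ be a BMS channel with $I(W)>0$, let $0<\delta<1/2$, and let $0\leq M=M(n)\leq N-1$.
\begin{enumerate}
\item[(i)] Every reliable scheme with budget $M$ satisfies $|\cA|\leq(\Phi(\tau)+o(1))I(W)\Lambda$.
\item[(ii)] For every $\beta\in(0,1/2)$, there is a scheme with budget $M$ such that $|\cA|\geq(\Phi(\tau)-o(1))I(W)\Lambda$ and $P_e\leq\min\{1/N,\,2^{-M^\beta}\}$ for all large $n$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
(i) Along those $n$ with $M>n^3$ we have $\Phi(\tau)\to1$, and the claim follows from \eqref{eq:fano} and Property~\ref{pr:L}. Along the other $n$, combine Propositions~\ref{prop:fer} and~\ref{prop:Q}. The additive term in Proposition~\ref{prop:fer} is $2^{O(Dc_0)}=2^{o(n)}$, which is $o(\Lambda)$ because $\Lambda\geq\lambda^n$.

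(ii) Along those $n$ with $m<\log n$ we have $\Phi(\tau)\to0$, and we take $\cA=\emptyset$. So assume that $m\geq\log n$. Let $k=\lceil\log^{1/3}n\rceil$, $\zeta=k^{-1/8}$ and $\ell=-\log\sqrt{2\zeta}$, so that $\ell\to\infty$.

Let $v_1,\dots,v_{2^k}$ be the nodes of depth $k$. Protect all MEs of depth less than $m$. In addition, protect all depth-$m$ descendants of $\lfloor j2^{k-m}\rfloor$ of the $v_i$. This respects the budget and leaves fewer than $2^{m-k}$ units of it unused. By Property~\ref{pr:L} and \eqref{eq:Lambda}, $L\geq(1-2^{-k})\Lambda$.

All depth-$m$ descendants of $v_i$ have the same synthetic channels, which we denote by $V_i^{\bt}$, $|\bt|=n-m$. Their capacities are at most $1/q$ times those in the unprotected decoder. Properties~\ref{pr:sum} and~\ref{pr:sqrt} give
\begin{equation*}
2^{m-k}\sum_{i,\bt}I(V_i^{\bt})=I(W)L,\qquad 2^{m-k}\sum_{i,\bt}\sqrt{I(V_i^{\bt})}=O(2^m\lambda^{n-m})=O(\Lambda).
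\end{equation*}
Since $\max\{x-\zeta,0\}\geq x-\sqrt{\zeta x}$, it follows that
\begin{equation}\label{eq:mass}
2^{m-k}\sum_{i,\bt}\max\{I(V_i^{\bt})-\zeta,0\}\geq(1-o(1))I(W)\Lambda.
\end{equation}

The channels at $v_i$ arise from the $V_i^{\bt}$ by $m-k$ fault-free steps. Apply Property~\ref{pr:rough} to the first $k$ steps, and Property~\ref{pr:fine} to the remaining $m-2k$ steps $\br$. Let $y=\max\{\log n,\beta(m+1)\}$. By \eqref{eq:clt} and the law of large numbers, a fraction $\Phi(\tau)-o(1)$ of the strings $\br$ have $w(\br)\geq y$. Property~\ref{pr:fine} excludes only a fraction $o(1)$. By \eqref{eq:mass}, at least $(\Phi(\tau)-o(1))I(W)\Lambda$ channels at depth $k$ therefore have $Z\leq z\triangleq2^{-\ell2^{y-1}}$.

Property~\ref{pr:carry} yields as many root channels with $Z\leq2^kz$, and we take these as $\cA$. As $2^y\geq\max\{n,M^\beta\}$, we conclude that
\begin{equation*}
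P_e\leq N2^kz\leq2^{-(\ell/2-2)2^y}\leq2^{-\max\{n,M^\beta\}}
\end{equation*}
for all large $n$.
\end{IEEEproof}

In particular, with the budget $M=2^m-1$ of $m$ full levels, the rate $(1-o(1))I(W)(1-\delta)^{n-m}$ is achievable if and only if $(m-2\log n)/\sqrt{\log n}\to+\infty$.

\subsection{Logarithmic Budgets}
When $\tau\to-\infty$, Proposition~\ref{prop:main} only states that the optimum is $o(\Lambda)$. The next result shows that the exponent $\gamma$ persists down to a constant multiple of $\log N$ protected MEs, and it identifies the constant.

\begin{proposition}\label{prop:log}
Let $0<\delta<1/2$ and $M/n\to\alpha\in(0,\infty)$, and put
\begin{equation*}
\Gamma=\min\Big\{\gamma,\ \alpha\log\frac{1-\delta}{\delta}\Big\}.
\end{equation*}
Every reliable scheme with budget $M$ has $|\cA|\leq N^{\Gamma+o(1)}$, and some reliable scheme with budget $M$ has $|\cA|\geq N^{\Gamma-o(1)}$.
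\end{proposition}
\begin{IEEEproof}
For achievability, use the placement of Property~\ref{pr:L}(i) and fix $\eta\in(\eta^*,1)$. Exactly $M+1$ unprotected nodes have a protected parent, and they lie at depths $m$ and $m+1$. By Proposition~\ref{prop:limit}, there are $N^{\gamma-o(1)}$ strings $\bt$ of length $n-m-1$ whose unprotected channel has $Z\leq\eta$. Extend each of them by $m+1$ plus signs. Since $\delta+q\eta^2\leq\eta$, each of the $M+1$ nodes supplies a channel with $Z\leq\eta$. By \eqref{eq:Z}, the root channel has $Z\leq\eta^{M+1}$. Using as many of these indices as possible, up to $\eta^{-M-1}/n$, gives $P_e\leq1/n$ and the exponent $\min\{\gamma,\alpha\log(1/\eta)\}$. Now let $\eta$ decrease to $\eta^*$ sufficiently slowly.

For the converse, \eqref{eq:fano} gives $|\cA|\leq N^{\gamma+o(1)}$. To obtain the second bound, let $e_0=0$ and $e_{i+1}=\delta+qe_i^2$. This sequence increases to $\eta^*$. Fix $k\geq1$ and let $\mu=\lceil\log(M+1)\rceil$. Define the \emph{type} of $\bs$ as its shortest suffix containing $\mu$ minus signs, extended by the $k$ preceding symbols. If this is impossible, let the type be $\bs$ itself. A type has at most $\mu+k$ minus signs, so there are at most $(n+1)^{\mu+k+1}=N^{o(1)}$ types. A type of length $n$ belongs to only one index.

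Consider an index $\bs$ whose type has length $d+k<n$, and the messages used to compute its root message. Call such a message at depth less than $d+k$ \emph{forced} if it suffers a fault, or is a minus message with a forced input, or is a plus message with two forced inputs. Deeper messages are never forced. A forced message equals $0$.

Descend from the root to depth $d$. At a plus step keep both children, and at a minus step keep one child with the smaller value of $M_v$. There are $\mu$ minus steps, so every kept node of depth $d$ has $M_v\leq M2^{-\mu}<1$. Its message is thus forced with probability at least $e_k$. We claim that every kept node $v$ has a forced message with probability at least $e_k^{M_v+1}$, and argue by induction towards the root. At a minus step, the bound is inherited from the kept child. At a protected plus step, the probability is at least $e_k^{M_{v'}+M_{v''}+2}=e_k^{M_v+1}$. At an unprotected plus step, it is at least
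\begin{equation*}
\delta+qe_k^{M_v+2}\geq e_k^{M_v}e_{k+1}\geq e_k^{M_v+1}.
\end{equation*}
This proves the claim.

Distinct indices of this type have distinct prefixes of length $n-d-k$, so their root messages are forced independently. If $\cA$ contains $K$ of them, then $1-P_e\leq\exp(-Ke_k^{M+1})$. Once $P_e\leq1/2$, this gives $K\leq e_k^{-M-1}$. Summing over types yields $|\cA|\leq N^{\alpha\log(1/e_k)+o(1)}$, and it remains to let $k\to\infty$.
\end{IEEEproof}

\subsection{Large Fault Probabilities}
For $\delta\geq1/2$, it is asymptotically optimal to protect complete subtrees together with their paths to the root.

\begin{proposition}\label{prop:large}
Let $1/2\leq\delta<1$, $M\leq N-1$ and $M/n\to\infty$. Every reliable scheme with budget $M$ has $|\cA|\leq(1+o(1))I(W)M$, and some reliable scheme with budget $M$ has $|\cA|\geq(1-o(1))I(W)M$.
\end{proposition}
\begin{IEEEproof}
The upper bound follows from \eqref{eq:fano} and Property~\ref{pr:L}(ii). For the lower bound, let $s=\lfloor\frac12\log(Mn)\rfloor$ and $r=\lfloor M/(2^s+n)\rfloor$. Since $n=o(2^s)$ and $2^s=o(M)$, we have $r2^s=(1-o(1))M$. Choose $r$ nodes of level $s$, and protect their subtrees and all their ancestors. This uses at most $M$ MEs.

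By the theorem of Ar{\i}kan and Telatar quoted in Section~\ref{sec:polar}, the chosen nodes have $(I(W)-o(1))r2^s$ channels with $Z\leq2^{-2^{s/3}}$. Property~\ref{pr:carry} gives an information set of this size with $P_e\leq M^22^{-2^{s/3}}$. This tends to $0$ because $2^s\geq\sqrt M/2$.
\end{IEEEproof}

For $\delta>1/2$ and fixed $n_{\rm u}\geq1$, the budget $M=2^{n-n_{\rm u}}-1$ therefore supports the rate $2^{-n_{\rm u}}I(W)$. Level-wise protection with the same budget gives at most $(1-\delta)^{n_{\rm u}}I(W)$, by \eqref{eq:fano}.

\section{Conclusion}\label{sec:conclusion}
We studied how many bits an SC decoder with transient erasure faults can deliver reliably over a BMS channel, given a budget of protected MEs. For $\delta<1/2$, protecting the MEs nearest to the root attains the optimum up to $o(\Lambda)$ bits. A sufficiently large multiple of $\log N$ protected MEs gives $N^{\gamma-o(1)}$ bits. The full surviving capacity $I(W)\Lambda$ becomes usable at $(\log N)^{2+o(1)}$ protected MEs, and a positive rate requires a linear number.

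These conclusions are asymptotic, and the error terms in the proofs decay slowly. The converses concern the standard decoder, in which the protected set is fixed and each message is written once. They do not apply to decoders that replicate or recompute messages. Faults in the partial sums are also outside the model.

\appendix[Proofs of Properties \ref{pr:minus}--\ref{pr:carry}]

\begin{IEEEproof}[Proof of Property~\ref{pr:minus}]
Let $T_i$ be the absolute difference of the two posterior input probabilities at the output of $V_i$. Then $Z(V_i)=\E\big[\sqrt{1-T_i^2}\big]$ and $I(V_i)=\E[\phi(T_i)]$, where
\begin{equation*}
\phi(t)=1-h\Big(\frac{1-t}2\Big)=\sum_{k\geq1}\frac{t^{2k}}{2k(2k-1)\ln2}.
\end{equation*}
The corresponding variable for $V^-$ is the product $T_1T_2$ of independent factors. The series gives $\phi(T_1T_2)\leq\phi(T_1)T_2^2$, so $I(V^-)\leq I(V_1)\E[T_2^2]$. By Jensen's inequality and \eqref{eq:IZ}, $\E[T_2^2]\leq1-Z(V_2)^2\leq1-(1-I(V_2))^2$. The argument is symmetric in $V_1$ and $V_2$.
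\end{IEEEproof}

\begin{IEEEproof}[Proof of Property~\ref{pr:rough}]
The capacity $I_i$ after $i$ uniformly random steps is a martingale. By Property~\ref{pr:minus}, $|I_{i+1}-I_i|\geq(I_i(1-I_i))^2$. Hence $b_i=\E[I_i(1-I_i)]$ satisfies $b_i-b_{i+1}=\E[(I_{i+1}-I_i)^2]\geq b_i^4$. It follows that $kb_k^4\leq1$, that is, $b_k\leq\zeta^2$. Thus
\begin{equation*}
I(V)=\E[I_k]\leq\Prob[I_k\geq1-\zeta]+b_k/\zeta\leq\Prob[I_k\geq1-\zeta]+\zeta.
\end{equation*}
By \eqref{eq:IZ}, $I_k\geq1-\zeta$ implies $Z\leq\sqrt{2\zeta}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Property~\ref{pr:fine}]
Put $\ell_0=\ell$, and let $\ell_i=2\ell_{i-1}$ at a plus step and $\ell_i=\ell_{i-1}-1$ at a minus step. By \eqref{eq:Z}, $Z\leq2^{-\ell_i}$ after $i$ steps. Let $w_i$ count the plus signs among the first $i$ steps. The quantity $2^{-w_i}\ell_i$ is unchanged by a plus step and decreases by $2^{-w_{i-1}}$ at a minus step. For uniform $\br$, its expected total decrease is at most $\sum_{i\geq1}\frac12(3/4)^{i-1}=2$. By Markov's inequality, the decrease exceeds $\ell/2$ with probability at most $4/\ell$.
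\end{IEEEproof}

\begin{IEEEproof}[Proof of Property~\ref{pr:sum}]
By \eqref{eq:chain}, the sums $\sum_{\bt}I(W_v^{\bt})$ obey \eqref{eq:L}, and they equal $I(W)$ at the leaves. This proves the identity. Let $\widetilde X_v^{\bt}\in\{0,1\}$ be the value of $X_v^{\bt}$ for the same $\omega$ when $W$ is replaced by a noiseless channel. A minus output has positive capacity only if both inputs do, and a plus output only if at least one does. By induction, $\one\{X_v^{\bt}>0\}\leq\widetilde X_v^{\bt}$. The identity for the noiseless channel now gives the inequality.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Property~\ref{pr:L}]
(i) By \eqref{eq:L}, each leaf contributes $q^u$ to $L$, where $u$ is its number of unprotected ancestors. Moving the protection of an ME to its unprotected parent increases no such $u$. We may therefore assume that all ancestors of protected MEs are protected. Add the elements of $\cP$ in order of increasing depth. Adding $v$ raises $L_v$ from $\lambda^{s(v)}$ to $\lambda^{s(v)}/q$, so
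\begin{equation*}
L=\lambda^n+\frac\delta q\sum_{v\in\cP}\lambda^{s(v)}.
\end{equation*}
As $\lambda>1$, this is largest for the $M$ MEs of smallest depth. For these, $L=\lambda^{n-m}(2^m+j\delta/q)=\Lambda$. The bounds on $\Lambda$ follow from $\lambda<2$, $\delta/q<1$ and $j<2^m$. Applying the upper bound to the subtree of $v$ gives the bound on $L_v$.

(ii) We show $L_v\leq M_v+1$ by induction. If $v\in\cP$, then $L_v\leq M_{v'}+M_{v''}+2=M_v+1$. Otherwise, $L_v\leq(M_v+2)/2\leq M_v+1$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Property~\ref{pr:sqrt}]
By \eqref{eq:chain} and Property~\ref{pr:minus}, $I(W^{\bt+})\leq\lambda I(W^{\bt})$ and $I(W^{\bt-})\leq\lambda I(W^{\bt})^2$. Let $\sigma_s$ be the left side of the first inequality. By Property~\ref{pr:sum}, $\sigma_{s+1}\leq\lambda^{-1/2}(\sigma_s+I(W))$. Iterating from $\sigma_0=\sqrt{I(W)}$ proves the first inequality. The second follows by applying the first to a noiseless channel, because $\Prob[X^{\bt}>0]\leq\E[\widetilde X^{\bt}]$.
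\end{IEEEproof}

\begin{IEEEproof}[Proof of Property~\ref{pr:G}]
Let $g(x)=\min\{x,1\}$ and $a\leq b$. We first show that
\begin{equation}\label{eq:g}
g(a)+2g(a+b)\leq g(2a)+g(b)+g(2b).
\end{equation}
If $2b\leq1$, this reads $3a+2b\leq2a+3b$. If $2a\geq1$, it reads $g(a)+2\leq g(b)+2$. If $2a<1<2b$, the right side is $2a+g(b)+1$, and the claim follows by adding $g(a)=a$, $g(a+b)\leq1$ and $g(a+b)\leq a+g(b)$. Rearranging \eqref{eq:g} gives
\begin{equation*}
g(a)+g(a+b)\leq\tfrac12\big(g(a)+g(2a)\big)+\tfrac12\big(g(b)+g(2b)\big).
\end{equation*}
Apply this to $2^{B_d}a/c_0$ and $2^{B_d}b/c_0$ and take expectations. The claim follows because $G_{d+1}(c)=\frac12(G_d(c)+G_d(2c))$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Property~\ref{pr:carry}]
Mark the $K$ given messages. At higher levels, mark a minus message if both inputs are marked, and a plus message if at least one is. Every level then has $K$ marked messages, and those above the $v_i$ lie in protected MEs. By \eqref{eq:Z}, $Z(V^-)\leq Z(V_1)+Z(V_2)$ and $Z(V^+)\leq\min\{Z(V_1),Z(V_2)\}$. By induction, a marked message of $v$ has $Z\leq r_vz$, where $r_v$ is the number of nodes $v_i$ in the subtree of $v$. At the root, $r_v=r$.
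\end{IEEEproof}

\end{document}
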